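# Width-independent primal-dual iterations for optimal transport and positive linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear programs with nonnegative data, having both packing and covering constraints. We give a deterministic primal-dual method that reaches relative accuracy $\varepsilon$ with $O(\varepsilon^{-1}\log^3(mn/\varepsilon))$ matrix-vector products, whatever the entries of the $m\times n$ constraint matrix. To our knowledge, the best previous bounds of this kind were of order $\varepsilon^{-3}$ for parallel iterations and $\varepsilon^{-2}$ for sequential work per matrix entry. For optimal transport, the method gives a rate $\tilde O(1/k)$ in which the mean cost replaces the largest cost. The proof combines an energy inequality with the observation that bounded dual variables force the packing loads of all iterates to stay polylogarithmic.

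## 1 Introduction

Many learning procedures search for nonnegative weights that meet linear requirements. A transport plan must have prescribed marginals, a reweighted sample must respect group quotas, and a mixed strategy must keep every loss small. At large scale these problems are solved by first order methods. Their cost depends on the target accuracy $\varepsilon$ and on the scale of the data, usually called the *width*.

One family of methods has a good dependence on the accuracy. Smoothing and primal-dual schemes need $O(1/\varepsilon)$ iterations, with a constant proportional to a norm of the data (Nemirovski, 2004; Nesterov, 2005; Chambolle and Pock, 2011). A second family uses nonnegativity to remove the width, at the price of a higher power of $1/\varepsilon$ (Luby and Nisan, 1993; Young, 2001).

Optimal transport illustrates the trade-off. Additive error $\delta$ can be reached in $\tilde O(\|C\|_\infty/\delta)$ passes over the cost matrix $C$ (Jambulapati et al., 2019). A single distant point makes this bound large, however small its mass. Width-independent solvers replace $\|C\|_\infty$ by the mean cost $\bar C$, but their work then grows like $(\bar C/\delta)^2$ (Quanrud, 2019).

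The general question is whether width independence is compatible with $\tilde O(1/\varepsilon)$ iterations. For programs with both packing and covering constraints, the best width-independent results we know of use $\tilde O(\varepsilon^{-3})$ parallel iterations (Mahoney et al., 2016), or $\tilde O(N\varepsilon^{-2})$ work on an input of size $N$ (Young, 2014). Boob et al. (2019) obtain the rate $1/\varepsilon$, but lose a factor equal to the width. For pure packing or pure covering, $\tilde O(N/\varepsilon)$ work is achieved by sequential randomized methods (Allen-Zhu and Orecchia, 2019; Wang et al., 2016), while parallel methods need $\tilde O(\varepsilon^{-2})$ iterations.

We answer the question positively, for the general mixed problem. The algorithm has a single loop, with five matrix-vector products per iteration. It stops after $O(\varepsilon^{-1}\log^3(mn/\varepsilon))$ iterations with an approximate solution or a certificate of infeasibility. As consequences, we solve nonnegative zero-sum games to relative accuracy $\varepsilon$ in $\tilde O(1/\varepsilon)$ iterations, and optimal transport to additive accuracy $\delta$ in $\tilde O(\bar C/\delta)$ passes.

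**Notation.** Products, quotients, inequalities and scalar functions of vectors are entrywise. A scalar added to a vector is added to every entry, and $\mathbf 1$ is the all-ones vector. For positive numbers, $\mathrm{KL}(\alpha,\beta)=\alpha\log(\alpha/\beta)-\alpha+\beta$. The symbol $\tilde O$ hides powers of the logarithms of the dimensions and of the inverse relative accuracy, and nothing else. We count operations on real numbers, including exponentials.

## 2 Positivity, additive and relative accuracy

Let $A\in\mathbb R_+^{m\times n}$. Its rows are split into a set $I_+$ of *packing* rows and a set $I_-$ of *covering* rows. The mixed packing and covering problem is
$$
\text{find } x\ge0 \quad\text{s.t.}\quad (Ax)_i\le1\ \ (i\in I_+),\qquad (Ax)_i\ge1\ \ (i\in I_-). \tag{1}
$$
Positive right-hand sides reduce to this form by scaling the rows, and an equality is written as two rows. We call $(Ax)_i$ the *load* of row $i$. An *$\varepsilon$-solution* is a vector $x\ge0$ whose packing loads are at most $1+\varepsilon$ and whose covering loads are at least $1-\varepsilon$. Each constraint is thus met to relative accuracy $\varepsilon$, however small its original right-hand side.

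A standard saddle-point method fixes a simple domain for $x$. Its step-size is inversely proportional to the largest load on that domain, which is the width $\omega$. Even after scaling the columns, $\omega$ can be of order $n$. At a solution, however, all packing loads are at most one. Our aim is to keep the packing loads small along the whole trajectory, without projecting on the constraints.

The following table gives the bounds up to logarithms. Here $N$ is $m+n$ plus the number of nonzero entries of $A$.

| Reference | Constraints | Parallel iterations | Work |
|---|---|---|---|
| Young (2014) | mixed | $\varepsilon^{-4}$ | $N\varepsilon^{-2}$ |
| Mahoney et al. (2016) | mixed | $\varepsilon^{-3}$ | $N\varepsilon^{-3}$ |
| Boob et al. (2019) | mixed | $\omega\varepsilon^{-1}$ | $N\omega\varepsilon^{-1}$ |
| Mahoney et al. (2016) | pure | $\varepsilon^{-2}$ | $N\varepsilon^{-2}$ |
| Allen-Zhu and Orecchia (2019), Wang et al. (2016) | pure | sequential, randomized | $N\varepsilon^{-1}$ |
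| Theorem 1 | mixed | $\varepsilon^{-1}$ | $N\varepsilon^{-1}$ |

## 3 Problem setting and proposed algorithm

A variable that appears in no packing row can be taken as large as needed. We remove it, together with the covering rows in which it appears. If no variable remains the problem is trivial, so we assume $m,n\ge1$. For $\varepsilon\in(0,1)$, set
$$
L=\log\frac{10mn}{\varepsilon}>2,\qquad \eta=\frac1{1000L^2},\qquad K=\Big\lceil\frac{18L}{\eta\varepsilon}\Big\rceil,\qquad \mathcal X=[e^{-L},1]^n .
$$
We normalize the data in three steps:

1. Scale each column so that its largest packing entry is $1$.
2. Replace each covering entry by its minimum with $e^L$.
3. Divide the packing rows by $1+\varepsilon/10$.

If (1) is feasible, the normalized problem has a solution in $\mathcal X$. Moreover, an $\varepsilon/3$-solution of the normalized problem gives an $\varepsilon$-solution of (1). Both facts are checked in Appendix B. In the algorithm and its analysis, $A$ is the normalized matrix.

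### 3.1 Proposed algorithm

The primal variable is stored on a logarithmic scale. To $\theta\in[1,2]^n$ we associate
$$
x=e^{L(1-\theta)}\in\mathcal X,\qquad s=Ax,\qquad h=A(\theta x),\qquad r=\frac{s-1}{s+1},\qquad g=\frac{6+h}{1+s},
$$
and three vectors $a,b,\ell\in\mathbb R^m$ defined by
$$
\begin{array}{llll}
a_i=r_i,& b_i=g_i+5r_i+(s_i-1)/L,& \ell_i=(s_i-1)/2 &\quad(i\in I_+),\\[1mm]
a_i=-r_i,& b_i=-g_i+r_i/2,& \ell_i=-r_i &\quad(i\in I_-).
\end{array} \tag{2}
$$
A subscript $k$ means that these vectors are evaluated at $\theta_k$. Starting from $\theta_0=2\cdot\mathbf 1$ and dual weights $w_0=\mathbf 1\in\mathbb R^m$, we iterate
$$
\begin{cases}
\theta_{k+1}=\operatorname{clip}_{[1,2]}\Big(\theta_k+\eta\,\dfrac{A^\top(w_kb_k)-\theta_k\,A^\top(w_ka_k)}{A^\top w_k}\Big),\\[3mm]
w_{k+1}=\max\{1,\ w_k\exp(\eta\ell_{k+1})\}.
\end{cases} \tag{3}
$$
Here $\operatorname{clip}_{[1,2]}$ is the entrywise projection on $[1,2]$. If $\|w_k\|_\infty>e^{3L}$ for some $k\le K$, we stop and report infeasibility. Otherwise we return $\bar x_K$, where $\bar x_k=\frac1k\sum_{t=1}^kx_t$, after undoing the column scaling.

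**Theorem 1.** *For every instance of (1) and every $\varepsilon\in(0,1)$, the algorithm either returns an $\varepsilon$-solution or correctly reports that (1) is infeasible. It performs at most*
$$
\Big\lceil \frac{18000}{\varepsilon}\log^3\frac{10mn}{\varepsilon}\Big\rceil
$$
*iterations. Each uses two products with $A$, three with $A^\top$, and $O(m+n)$ entrywise operations. The total work is $\tilde O(N/\varepsilon)$ and the parallel depth is $\tilde O(1/\varepsilon)$.*

Three families of problems motivate the result.

**Example 1 (Optimal transport).** The marginal constraints on a plan are equalities with nonnegative coefficients. A budget on the transport cost is one more packing row. Capacities, quotas between groups of points, and additional marginals add further rows of the same kinds.

**Example 2 (Reweighting).** Let $x_j$ be the weight of sample $j$. Upper and lower bounds on the weighted sums of nonnegative features form an instance of (1). Relative accuracy gives rare features the same guarantee as frequent ones.

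**Example 3 (Games with small value).** In a zero-sum game with nonnegative losses, such as the game underlying boosting (Freund and Schapire, 1999), the players solve a packing program and its covering dual. When the value is much smaller than the largest loss, a relative guarantee is much stronger than an additive one.

### 3.2 Primal-dual interpretation

The following calculation explains (2); it is not part of the proof. Fix a comparison point $v\in\mathcal X$ and let
$$
V=\big\langle w,\ 6+(s-1)/L+A(\theta v)\big\rangle .
$$
Up to a term independent of $x$, this is $L^{-1}\sum_j(A^\top w)_j\mathrm{KL}(v_j,x_j)$. Weighting the primal geometry by the dual variable is an idea of Sherman (2017), used with the entropy by Boob et al. (2019).

Suppose that $\dot w=wa$ and $(A^\top w)\dot\theta=A^\top(wb)-\theta A^\top(wa)$. The terms containing $A(\theta v)$ then cancel, and
$$
\dot V=\big\langle w,\ a(6+h)+a(s-1)/L+b(1-s)\big\rangle+\langle wb,\ Av-1\rangle .
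$$
The last term is nonpositive for feasible $v$, because $b\ge0$ on $I_+$ and $b\le0$ on $I_-$. The part $\pm g$ of $b$ cancels $a(6+h)$.

The rest of $b$ is proportional to the current residual $s-1$. It plays the role of the dual extrapolation of Chambolle and Pock (2011). As in the analysis of that method under linear constraints by Molinari et al. (2021), we keep the resulting squared residual in the energy inequality. Here it pays for the discretization errors, so that the step-size depends on $\varepsilon$ only through $L$.

## 4 Theoretical analysis

The analysis has three parts:

- bounded weights imply that the averaged iterate is nearly feasible (Lemma 2);
- bounded weights imply small packing loads at every iterate (Proposition 3);
- small packing loads give an energy inequality, which keeps the weights bounded on feasible instances (Proposition 4).

All proofs are in Appendix C.

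### 4.1 Measure of optimality

The logarithm of a weight bounds the accumulated violation of its row.

**Lemma 2.** *For every $k\ge1$,*
$$
(A\bar x_k)_i\le1+\frac{2\log w_{k,i}}{\eta k}\quad(i\in I_+),\qquad
(A\bar x_k)_i\ge1-\frac{2\log w_{k,i}}{\eta k}\quad(i\in I_-).
$$

It is therefore enough to bound the weights by a polynomial in $mn/\varepsilon$. This leaves room for polynomially large additive errors in the energy, such as those caused by the floor $w\ge1$.

### 4.2 Control of the loads

**Proposition 3 (Load bound).** *For every $k\ge0$ and $i\in I_+$,*
$$
(Ax_k)_i\le2+36L\log w_{k,i}.
$$

As long as the stopping test is not triggered, all packing loads are therefore at most $109L^2$. This quantity takes the place of the width. Covering loads may be large, but the corresponding entries in (2) are bounded.

### 4.3 Control of the weights

For $v\in\mathcal X$, let $q_k=A(\theta_kv)$ and define the energy
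$$
E_k(v)=\langle w_k,\varphi_k\rangle,\qquad \varphi_k=6+\frac{s_k-1}{L}+q_k-\eta a_k(q_k-h_k). \tag{4}
$$
This is $V$ with a primal-dual cross term. We also define multipliers, which do not depend on $v$:
$$
y_k=w_k\Big(\eta b_k+2\big(\exp(\eta\ell_{k+1})-1-\eta a_{k+1}\big)\Big). \tag{5}
$$

**Proposition 4 (Stability).** *Assume $\|w_k\|_\infty\le e^{3L}$. Then $y_k\ge0$ on $I_+$, $y_k\le0$ on $I_-$, and for every $v\in\mathcal X$,*
$$
E_{k+1}(v)\le E_k(v)+\langle y_k,Av-1\rangle+4\eta mne^L .
$$

**Remark 1.** If the algorithm stops at iteration $k$ and reports infeasibility, the vector $Y=\sum_{t<k}y_t$ satisfies $\langle Y,Av-1\rangle>0$ for all $v\in\mathcal X$. This is a Farkas certificate for the normalized problem. It can be checked with one product with $A^\top$.

**Remark 2.** The power of $1/\varepsilon$ is optimal among *local* methods. These are the methods in which, after $k$ iterations, an output coordinate depends only on $m,n,\varepsilon$ and the data within distance $O(k)$ in the row-column graph. Iterations (3) are local.

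The lower bound is the usual path argument. Take $n$ odd, impose $x_j+x_{j+1}=1$ for $j<n$, and impose $x_1=\xi$ with $\xi\in\{1/4,3/4\}$. Every $\varepsilon$-solution has $|x_n-\xi|\le n\varepsilon$. If $n\varepsilon<1/4$, the output $x_n$ must depend on $\xi$, which takes $\Omega(n)$ iterations. Choosing $n$ of order $1/\varepsilon$ gives the claim. We claim no lower bound for general algorithms.

**Proof sketch.** The primal step increases each coordinate by a factor at most $e^{9\eta L}$. A packing load can therefore only become large gradually, and meanwhile its weight grows from at least one. This gives Proposition 3.

For Proposition 4, we split the change of energy over the rows. Each row has two negative terms. One is the squared residual, and the other is the entropy of the primal move. The remaining terms are absorbed by these two as soon as $\eta L$ is small and $\eta$ times each packing load is small. Proposition 3 guarantees the latter condition. Summing Proposition 4 up to the first time a weight exceeds $e^{3L}$ shows that this cannot happen within $K$ iterations on a feasible instance.

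### 4.4 Linear objectives

A search over the objective value costs one more logarithm, and introduces no dependence on the data.

**Corollary 5.** *Let (1) be feasible, let $c\in\mathbb R^n_+$, and let $\mathrm{OPT}$ be the minimum of $\langle c,x\rangle$ over its solutions. With $O(\varepsilon^{-1}L^4)$ iterations and $\tilde O(N/\varepsilon)$ work, one can compute $x\ge0$ such that $\langle c,x\rangle\le\mathrm{OPT}$, all packing loads are at most $1$, and all covering loads are at least $1-\varepsilon$.*

**Corollary 6 (Nonnegative games).** *Let $G\in\mathbb R_+^{m\times n}$ and $\mathrm{val}=\min_p\max_i(Gp)_i>0$, where $p$ ranges over probability vectors. With $O(\varepsilon^{-1}L^4)$ iterations, one can compute probability vectors $p,p'$ such that*
$$
Gp\le(1+\varepsilon)\,\mathrm{val},\qquad G^\top p'\ge(1-\varepsilon)\,\mathrm{val}.
$$

### 4.5 An example: optimal transport

Let $\mu,\nu\in\mathbb R^d$ be positive probability vectors and let $C\in\mathbb R_+^{d\times d}$. Write
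$$
\mathrm{OT}=\min\{\langle C,\Gamma\rangle:\ \Gamma\ge0,\ \Gamma\mathbf 1=\mu,\ \Gamma^\top\mathbf 1=\nu\},\qquad \bar C=\sum_{i,j}\mu_i\nu_jC_{ij}.
$$

**Corollary 7 (Optimal transport).** *With $O(\varepsilon^{-1}\log^4(2d/\varepsilon))$ iterations, each costing $O(d^2)$, one can compute:*

*(i) a matrix $\Gamma\ge0$ with $\langle C,\Gamma\rangle\le\mathrm{OT}$, $(1-\varepsilon)\mu\le\Gamma\mathbf 1\le\mu$ and $(1-\varepsilon)\nu\le\Gamma^\top\mathbf 1\le\nu$;*

*(ii) a plan $\hat\Gamma$ with marginals exactly $\mu,\nu$ and $\langle C,\hat\Gamma\rangle\le\mathrm{OT}+\varepsilon\bar C$.*

The passage from (i) to (ii) follows Quanrud (2019); the linear dependence on $1/\varepsilon$ is new. For the squared Euclidean cost, $\bar C$ is the sum of the two variances and the squared distance between the means. The bound thus depends on second moments and not on the diameter of the data. Since $\bar C\le\|C\|_\infty$, it also recovers the bound of Jambulapati et al. (2019) up to logarithms.

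## 5 Conclusion

Width independence and the rate $\tilde O(1/\varepsilon)$ can be achieved together for all mixed packing and covering programs. The method is a single-loop primal-dual iteration whose dual weights bound its own packing loads. For optimal transport, it replaces the largest cost by the mean cost at the same rate.

The contribution is theoretical: the constants are conservative and we report no experiments. We do not know the optimal power of the logarithm. For transport, the method stores $d^2$ numbers, and a version with linear memory would be useful. Semidefinite constraints are not covered, since the proof treats the rows one at a time.

## Appendix A. Detailed discussion of related works

**• Width-independent multiplicative updates.** Luby and Nisan (1993), Young (2001, 2014) and Mahoney et al. (2016) give exponential weights to the rows. They increase each variable by comparing its packing price with its covering gain. Allen-Zhu and Orecchia (2015) use truncated gradients of a smoothed objective. We share with these works the multiplicative updates, the column scaling and the saturation of well-covered rows. Their relative steps shrink polynomially with $\varepsilon$, whereas ours do not. The $\varepsilon^{-2}$ lower bound of Klein and Young (2015) concerns methods that average the answers of a linear optimization oracle, and does not apply to (3).

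**• Acceleration.** Bienstock and Iyengar (2006) obtain a rate $1/\varepsilon$ for packing and covering, with polynomial factors in the dimension. Allen-Zhu and Orecchia (2019) and Wang et al. (2016) reach nearly linear work for pure programs by updating one random coordinate at a time.

**• Area convexity.** Sherman (2017) couples the primal and dual regularizers to accelerate $\ell_\infty$ problems. Boob et al. (2019) apply this to (1), and theirs is the closest work. Their regularizer must be valid on a whole box, which is where the width enters. We need an inequality only along the trajectory, where Proposition 3 applies. That proposition uses a floor on the weights, a device related to the fixed-share update of Herbster and Warmuth (1998).

**• Optimal transport.** Sinkhorn's algorithm (Cuturi, 2013; Altschuler et al., 2017) reaches additive error $\delta$ in $\tilde O(\|C\|_\infty^2/\delta^2)$ passes (Dvurechensky et al., 2018). Proximal and splitting variants are studied by Xie et al. (2019), Chin and Schiffer (2026) and Hou and Toh (2026). He (2026) addresses the influence of extreme costs on Sinkhorn's algorithm for the entropic problem. Reductions to positive programs are due to Blanchet et al. (2018) and Quanrud (2019). Almost-linear time flow algorithms (Chen et al., 2022) have a better sequential dependence on the accuracy for plain transport. They do not give $\tilde O(1/\varepsilon)$ depth, and do not handle general side constraints.

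## Appendix B. Normalization

Step 1 is a change of variables, after which every solution $x^\star$ satisfies $x^\star\le1$. Put $v=\max\{x^\star,e^{-L}\}\in\mathcal X$. Its packing loads are at most $1+ne^{-L}\le1+\varepsilon/10$, hence at most $1$ after step 3. A covering row unchanged by step 2 is satisfied by $v\ge x^\star$. A changed row has an entry equal to $e^L$, so it is satisfied by every point of $\mathcal X$. Thus $v$ solves the normalized problem.

Conversely, take an $\varepsilon/3$-solution of the normalized problem. Its original packing loads are at most $(1+\varepsilon/10)(1+\varepsilon/3)\le1+\varepsilon$. Its original covering loads are at least $1-\varepsilon/3$, since step 2 only decreased entries.

Finally, the normalized matrix has no zero column, so (3) is well defined. Its packing entries are at most $1$, and all its entries are at most $e^L$.

## Appendix C. Proofs

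### C.1 Lemmas

**Lemma 8 (Elementary bounds).** *At every iteration, and for every $v\in\mathcal X$:*

*(a) $1\le g\le6$ and $|a|\le1$. Moreover $0\le b_i\le7+s_i/L$ on $I_+$, and $-7\le b_i\le-1/2$ on $I_-$.*

*(b) With $M_k=\max_{i\in I_+}s_{k,i}$,*
$$
e^{-\eta(9L+M_k)}x_k\le x_{k+1}\le e^{9\eta L}x_k .
$$

*(c) $5\le\varphi_k\le4ne^L$.*

*Proof.* (a) Since $1\le\theta\le2$, we have $s\le h\le2s$, which bounds $g$. Also $|r|\le1$, and the bounds on $I_-$ follow. On $I_+$,
$$
g_i+5r_i=\frac{1+5s_i+h_i}{1+s_i}\in[1,7],\qquad -1\le\frac{s_i-1}L\le\frac{s_i}L .
$$

(b) The $j$-th entry of the fraction in (3) is an average of the numbers $b_{k,i}-\theta_{k,j}a_{k,i}$, with weights proportional to $w_{k,i}A_{ij}$. By (a), it lies in $[-9,\,9+M_k/L]$. Clipping only shortens the move, and $x_{k+1}/x_k=e^{-L(\theta_{k+1}-\theta_k)}$.

(c) Using $|a|\le1$, $h\le2s$ and $2\eta\le1/L$,
$$
\varphi\ge6-1/L+(1/L-2\eta)s+(1-\eta)q\ge5 .
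$$
Let $S=ne^L\ge10$. Then $s\le S$ and $0\le q,h\le2S$. Hence $\varphi\le6+S/2+2S+2\eta S\le4S$. ∎

**Proof of Lemma 2.** By (3) and $w_0=\mathbf 1$, we have $\log w_{k,i}\ge\eta\sum_{t=1}^k\ell_{t,i}$. On $I_+$, $\ell_i=(s_i-1)/2$. On $I_-$,
$$
\ell_i=\frac{1-s_i}{2}+\frac{(1-s_i)^2}{2(1+s_i)}\ge\frac{1-s_i}2 .
$$
Divide by $\eta k$ and use $A\bar x_k=\frac1k\sum_{t=1}^ks_t$. ∎

**Proof of Proposition 3.** Fix $i\in I_+$, omit it from the notation, and argue by induction. Initially $s_0\le ne^{-L}\le2$. If $s_{k+1}\le2$, the claim at $k+1$ follows from $w_{k+1}\ge1$.

Otherwise $s_{k+1}\le2(s_{k+1}-1)=4\ell_{k+1}$. Lemma 8(b) gives $s_k\ge(1-9\eta L)s_{k+1}$, so
$$
s_{k+1}-s_k\le9\eta Ls_{k+1}\le36L\,\eta\ell_{k+1}\le36L(\log w_{k+1}-\log w_k).
$$
Adding the induction hypothesis concludes the proof. ∎

### C.2 Preliminary estimates

Fix $k$ and $v\in\mathcal X$. Unprimed symbols refer to iteration $k$, and primed symbols to iteration $k+1$. Define the following vectors of $\mathbb R^m$:
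$$
s^v=Av,\qquad D=A\,\mathrm{KL}(x',x),\qquad B=6+\frac{s'-1}L+q',
$$
$$
P=\eta b(s^v-s')+\eta a\,A\big(\theta(x'-x)\big)-D/L .
$$

**Lemma 9 (Primal estimate).** $\langle w,B\rangle\le E_k(v)+\langle w,P\rangle$.

*Proof.* Let $f$ be the fraction in (3). We first claim that
$$
(\theta'-\theta-\eta f)(v-x')\le0 .
$$
If coordinate $j$ is not clipped, the first factor vanishes. If it is clipped at $2$, the first factor is nonpositive and $x'_j=e^{-L}\le v_j$. If it is clipped at $1$, the first factor is nonnegative and $x'_j=1\ge v_j$.

Since $\theta'-\theta=-L^{-1}\log(x'/x)$, the claim gives
$$
\frac{x'-x}L+(\theta'-\theta)v=(\theta'-\theta)(v-x')-\frac{\mathrm{KL}(x',x)}L\le\eta f(v-x')-\frac{\mathrm{KL}(x',x)}L .
$$
Take the inner product with $A^\top w$, and use $(A^\top w)f=A^\top(wb)-\theta A^\top(wa)$. We obtain
$$
\Big\langle w,\frac{s'-s}L+q'-q\Big\rangle\le\Big\langle w,\ \eta b(s^v-s')-\eta a\big(q-A(\theta x')\big)-\frac DL\Big\rangle .
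$$
Add $\eta\langle w,a(q-h)\rangle$ to both sides. By (4), the left side becomes $\langle w,B\rangle-E_k(v)$. Since $h=A(\theta x)$, the right side becomes $\langle w,P\rangle$. ∎

For the dual step, set
$$
\tau=\exp(\eta\ell')-1,\qquad \rho=\tau-\eta a' .
$$
With this notation, (5) reads $y_k=w(\eta b+2\rho)$.

**Lemma 10 (Row estimate).** *Assume $\|w\|_\infty\le e^{3L}$. Then $\eta b+2\rho$ is nonnegative on $I_+$ and nonpositive on $I_-$, and*
$$
P+(1+\tau)\varphi'-B\le(\eta b+2\rho)(s^v-1). \tag{6}
$$

*Proof.* Fix a row $i$ and omit its index. Put
$$
z=1+s',\qquad u=\sum_jA_{ij}|x'_j-x_j|,\qquad Q=\frac{(s'-1)^2}{z},\qquad U=\frac{u^2}z .
$$
Note that $Q=r'(s'-1)\ge(r')^2$ and $|r'|u=\sqrt{QU}$.

*Step 1: the moves are small.* Proposition 3 gives $M_k\le2+108L^2\le109L^2$. Also $9\eta L\le0.0045$. By Lemma 8(b),
$$
x\le2x',\qquad\text{and}\qquad \eta z\le110\,\eta L^2\le1/8\ \text{ if } i\in I_+ . \tag{7}
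$$
In particular $|\eta\ell'|\le1/2$ for both kinds of rows. Hence
$$
\eta\ell'\le\tau\le\eta\ell'+(\eta\ell')^2,\qquad |\tau|\le\tfrac32\eta|\ell'| . \tag{8}
$$
On $I_+$ we have $\ell'-a'=Q/2$, and on $I_-$ we have $\ell'=a'$. So $\rho\ge0$ in both cases, and $\rho\le\eta^2$ on $I_-$. The claimed signs now follow from Lemma 8(a). Note also that $\tau$ and $a'$ have the same sign.

*Step 2: the effect of the primal move.* The map $\xi\mapsto\xi(1-L^{-1}\log\xi)$ sends $x_j$ to $\theta_jx_j$. Its derivative lies in $[0,2]$ on $[e^{-L},1]$. Thus $|h'-h|\le2u$, and clearly $|s'-s|\le u$. It follows that
$$
|r'-r|=\frac{2|s'-s|}{(1+s)z}\le\frac{2u}z,\qquad
|g'-g|=\frac{|h'-h+g(s-s')|}{z}\le\frac{8u}z . \tag{9}
$$
The middle term of $P$ is therefore at most
$$
2\eta|r|u\le2\eta\Big(|r'|+\frac{2u}z\Big)u=\eta\big(2\sqrt{QU}+4U\big).
$$
By Taylor's formula and (7),
$$
\mathrm{KL}(x'_j,x_j)\ge\frac{(x'_j-x_j)^2}{2\max\{x_j,x'_j\}}\ge\frac{(x'_j-x_j)^2}{4x'_j}.
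$$
The Cauchy–Schwarz inequality then gives $u^2\le4s'D$, so $D\ge U/4$. Finally,
$$
b(s^v-s')=b(s^v-1)-b'(s'-1)+(b'-b)(s'-1).
$$
Combining these three facts,
$$
P\le\eta b(s^v-1)-\eta b'(s'-1)+\eta|b'-b|\,|s'-1|+\eta\big(2\sqrt{QU}+4U\big)-\frac U{4L}. \tag{10}
$$

*Step 3: the effect of the dual move.* Since $\varphi'=B-\eta a'(q'-h')$ and $\tau=\eta a'+\rho$,
$$
(1+\tau)\varphi'-B=\eta a'(6+h')+\rho(6+q')+\frac{\tau(s'-1)}L+\eta a'\tau(h'-q').
$$
We have $q'\le2s^v$ and $\rho\ge0$. We also have $h'-q'\le2z$, $a'\tau\ge0$ and $|a'|z=|s'-1|$. Therefore
$$
(1+\tau)\varphi'-B\le\eta a'(6+h')+2\rho(s^v-1)+8\rho+\frac{\tau(s'-1)}L+2\eta|\tau|\,|s'-1| . \tag{11}
$$
By (10) and (11), inequality (6) holds as soon as $R\le0$, where
$$
\begin{aligned}
R={}&\big[a'(6+h')-b'(s'-1)\big]+|b'-b|\,|s'-1|+2\sqrt{QU}+4U-\frac{U}{4\eta L}\\
&+\frac{8\rho}\eta+\frac{\tau(s'-1)}{\eta L}+2|\tau|\,|s'-1| .
\end{aligned}
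$$
To evaluate the bracket we use the identity $g'(s'-1)=r'(6+h')$.

*Step 4: covering rows.* By (2), the bracket equals $-Q/2$. By (9), $|b'-b|\le9u/z$, so the next term is at most $9\sqrt{QU}$. By (8) and $\ell'=-r'$,
$$
\frac{8\rho}\eta\le8\eta Q,\qquad \tau(s'-1)\le0,\qquad 2|\tau|\,|s'-1|\le3\eta Q .
$$
Since $11\eta\le1/4$ and $1/(4\eta L)=250L$,
$$
R\le-\frac Q4+11\sqrt{QU}+4U-250LU\le(125-250L)U\le0 .
$$

*Step 5: packing rows.* By (2), the bracket equals $-5Q-(s'-1)^2/L$. By (9), $|b'-b|\le18u/z+u/L$. By (7), (8) and $(\ell')^2=zQ/4$,
$$
\frac{8\rho}\eta\le4Q+2\eta zQ\le\frac{17}4Q,\qquad |\tau|\le\frac34\eta|s'-1| .
$$
The second bound gives
$$
\frac{\tau(s'-1)}{\eta L}\le\frac{3(s'-1)^2}{4L},\qquad 2|\tau|\,|s'-1|\le\frac32\eta zQ\le\frac Q4 .
$$
Collecting terms,
$$
R\le-\frac Q2+20\sqrt{QU}+4U+\frac1L\Big(u|s'-1|-\frac{(s'-1)^2}4\Big)-\frac U{4\eta L}.
$$
The first two terms sum to at most $200U$. By (7), the parenthesis is at most $u^2=zU\le U/(8\eta)$. Since $L>2$,
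$$
R\le204U-\frac U{8\eta L}=(204-125L)U\le0 . \qquad ∎
$$

### C.3 Proofs of Proposition 4 and Theorem 1

**Proof of Proposition 4.** The signs of $y_k$ are given by Lemma 10. Take the inner product of (6) with $w$ and add Lemma 9. This gives
$$
\langle w(1+\tau),\varphi'\rangle\le E_k(v)+\langle y_k,Av-1\rangle .
$$
It remains to account for the floor. Since $w\ge1$ and $\ell'\ge-1$,
$$
0\le w'-w(1+\tau)\le1-e^{-\eta}\le\eta .
$$
By Lemma 8(c), replacing $w(1+\tau)$ by $w'$ adds at most $4\eta mne^L$. ∎

**Proof of Theorem 1.** Suppose first that the stopping test is never triggered. Then $\log w_K\le3L$. By Lemma 2, every row is violated by at most $6L/(\eta K)\le\varepsilon/3$ at $\bar x_K$. By Appendix B, the output is an $\varepsilon$-solution.

Suppose now that $k\le K$ is the first index with $\|w_k\|_\infty>e^{3L}$. Proposition 4 applies at iterations $0,\dots,k-1$. Let $Y=\sum_{t<k}y_t$. Summing, and using Lemma 8(c) at iterations $0$ and $k$, we get for every $v\in\mathcal X$
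$$
5e^{3L}<E_k(v)\le4mne^L(1+\eta K)+\langle Y,Av-1\rangle .
$$
We have $mn=\varepsilon e^L/10$ and $\varepsilon(1+\eta K)\le2+18L\le19L$. Since $L\le e^{L-1}$, the first term on the right is at most $7.6\,Le^{2L}\le3e^{3L}$. Hence $\langle Y,Av-1\rangle>0$ on $\mathcal X$.

On the other hand, $Y\ge0$ on $I_+$ and $Y\le0$ on $I_-$, so a solution $v\in\mathcal X$ would give $\langle Y,Av-1\rangle\le0$. The normalized problem therefore has no solution in $\mathcal X$, and (1) is infeasible by Appendix B.

The operation counts follow from (3) and the definition of $K$. ∎

### C.4 Proofs of the corollaries

**Proof of Corollary 5.** Here $A$ is the original matrix. Let $\alpha=\varepsilon/4$. For a budget $\beta\ge0$, let $\mathsf S(\beta)$ be problem (1) with the covering rows divided by $1-\alpha$ and with the additional packing constraint $\langle c,x\rangle\le\beta$. For $\beta=0$, this constraint means deleting the variables of positive cost. To *test* $\beta$ is to apply Theorem 1 to $\mathsf S(\beta)$ with accuracy $\alpha$.

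We first build a short list of budgets. Let $x^\star$ be optimal. Let $x^\circ_j$ be the largest number not exceeding $x^\star_j$ in the compact set
$$
\{0\}\cup\bigcup_{i\in I_-,\,A_{ij}>0}\Big[\frac{\alpha}{nA_{ij}},\frac1{A_{ij}}\Big].
$$
Fix $i\in I_-$. If $A_{ij}x^\star_j\ge1$ for some $j$, then $A_{ij}x^\circ_j\ge1$. Otherwise the terms with $A_{ij}x^\star_j\ge\alpha/n$ are unchanged, and the others sum to at most $\alpha$. In both cases $(Ax^\circ)_i\ge1-\alpha$. Since $x^\circ\le x^\star$, the vector $x^\circ$ solves $\mathsf S(\beta)$ for every $\beta\ge\langle c,x^\circ\rangle$, and $\langle c,x^\circ\rangle\le\mathrm{OPT}$.

Let $\mathcal B$ consist of $0$ and of the integer powers of $1+\alpha$ lying in one of the intervals
$$
\Big[\frac{\alpha c_j}{nA_{ij}},\frac{2nc_j}{A_{ij}}\Big],\qquad i\in I_-,\ A_{ij}>0 .
$$
This set has $\tilde O(N/\varepsilon)$ elements. Considering the largest term $c_jx^\circ_j$ shows that it contains some $\beta^\circ$ with
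$$
\langle c,x^\circ\rangle\le\beta^\circ\le(1+\alpha)\langle c,x^\circ\rangle .
$$
Every test with $\beta\ge\beta^\circ$ succeeds.

Bisection on the sorted list $\mathcal B$ uses $O(L)$ tests. It ends at a successful budget $\beta$ that is either the smallest element or has a failed predecessor. In both cases $\beta\le\beta^\circ\le(1+\alpha)\mathrm{OPT}$.

Divide the output of that test by $(1+\alpha)^2$. The resulting vector has cost at most $\mathrm{OPT}$ and packing loads at most $1$. Its covering loads are at least $(1-\alpha)^2/(1+\alpha)^2\ge1-\varepsilon$. ∎

**Proof of Corollary 6.** By linear programming duality,
$$
\min\{\langle\mathbf 1,y\rangle:y\ge0,\ G^\top y\ge1\}=\max\{\langle\mathbf 1,x\rangle:x\ge0,\ Gx\le1\}=1/\mathrm{val}.
$$
Let $\alpha=\varepsilon/6$. Corollary 5 gives $y\ge0$ with $G^\top y\ge1-\alpha$ and $\beta:=\langle\mathbf 1,y\rangle\le1/\mathrm{val}$. Then $p'=y/\beta$ has the required property. Since $y/(1-\alpha)$ is feasible, we also have $\beta\ge(1-\alpha)/\mathrm{val}$.

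The system $Gx\le1$, $\langle\mathbf 1,x\rangle\ge\beta$ is feasible. Let $x$ be the $\alpha$-solution given by Theorem 1, and set $p=x/\langle\mathbf 1,x\rangle$. Then
$$
Gp\le\frac{1+\alpha}{(1-\alpha)^2}\,\mathrm{val}\le(1+\varepsilon)\,\mathrm{val}. \qquad ∎
$$

**Proof of Corollary 7.** The marginal constraints form a feasible instance of (1) with $n=d^2$, $m=4d$ and $N=O(d^2)$. Part (i) is therefore Corollary 5.

For (ii), let $\Gamma$ be given by (i) with accuracy $\alpha=\varepsilon/4$, and set $\Gamma^\circ=(1-\alpha)\Gamma$. The missing marginals $\mu^\circ=\mu-\Gamma^\circ\mathbf 1$ and $\nu^\circ=\nu-(\Gamma^\circ)^\top\mathbf 1$ satisfy
$$
\alpha\mu\le\mu^\circ\le2\alpha\mu,\qquad \alpha\nu\le\nu^\circ\le2\alpha\nu .
$$
They have the same total mass $\kappa\ge\alpha$. The matrix $\hat\Gamma=\Gamma^\circ+\mu^\circ(\nu^\circ)^\top/\kappa$ has marginals $\mu$ and $\nu$. Its second term is entrywise at most $4\alpha\,\mu\nu^\top$. Hence $\langle C,\hat\Gamma\rangle\le\mathrm{OT}+\varepsilon\bar C$. ∎
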